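# THE MINIMAX VALUE OF REPRESENTATION BALANCING IN OFFLINE EVALUATION WITH FINITE MODEL CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Representation balancing assumes that an environment model fitted with the target policy in mind is better than one fitted by maximum likelihood. We determine how much better it can be, for finite model classes that contain the truth and data consisting of independent transitions. Let $\mathcal M$ be the model class and $\Phi$ its set of representations. Suppose that the target's stationary distribution has density ratio at most $C$ to the data on any $m\ge2$ representations taken jointly. The raw state-action ratio may be infinite, and the behavior policy is unknown. With $2n$ transitions, $N=n(1-\gamma)/C$, $C\ge4$ and $\gamma\ge1/2$, the minimax evaluation error at constant confidence is, up to absolute constants,

$$\min\Big\{1,\ \frac1{\sqrt N}+\sqrt{\frac{\log|\Phi|}{mN}}+\frac{\log|\mathcal M|}{N}\Big\}.$$

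Our estimator knows neither $C$ nor $m$, and it reports an error bound that is valid without any coverage. The upper bound extends to factored dynamics, with one extra term of order $1/N$, and to optimization over finite policy classes. In contrast, for some large classes, every model fitted without the target policy has error of order at least $\min\{1,\sqrt{\log|\mathcal M|/N}\}$, even under full coverage.

## 1 INTRODUCTION

A model learned from offline data is trained on one distribution and used on another. Most offline reinforcement learning (RL) methods fit the model by likelihood and deal with the shift later, by planning conservatively. Lee et al. (2021) conjectured that the shift should be addressed while the model is being learned. Their method, RepB-SDE, penalizes the distance in representation space between the data and the discounted stationary distribution of the target policy.

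Their experiments support the conjecture, but their error bound does not settle it. The bound contains a constant that cannot be estimated, and it is not compared with what likelihood alone achieves. Later theory showed that likelihood is a strong baseline. It gives error of order $\sqrt{\log|\mathcal M|/N}$ under weak coverage (Uehara & Sun, 2022; Wang et al., 2024), and it is asymptotically optimal for regular parametric covariate shift (Ge et al., 2024). Can balancing help when the model class is correct? If so, what should be balanced?

We answer both questions for finite realizable classes and independent transitions. The answer depends on the *order of coverage* $m$: the number of candidate representations on whose joint values the data cover the target.

- **Order one is insufficient.** Evaluation can be inconsistent even when each non-invertible representation, taken alone, is nearly balanced (Proposition 5.3).
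- **Order two makes the predictor cheap.** The complexity of the predictor built on the representation enters the error only at rate $1/N$.
- **Order $m$ divides the cost of finding the representation by $m$.** The resulting three-term rate is optimal in all parameters for unfactored models (Theorems 4.3 and 5.1).
- **The gain requires the target policy.** It cannot be obtained in general from a model fitted without that policy (Theorem 5.2). When $\log|\mathcal M|\asymp\sqrt N$ and coverage is full, the worst-case errors are $N^{-1/2}$ with the policy and $N^{-1/4}$ without it.

The upper bound also covers residual and factored dynamics. In those models, value functions need not depend on the state through any representation, and the stationary density ratio can be exponential in the horizon.

## 2 RELATED WORK

**Balanced representations and overlap** Balancing penalties were developed for treatment effects by Shalit et al. (2017), and for MDPs by Liu et al. (2018) and Lee et al. (2021). Johansson et al. (2019) showed that a balanced non-invertible representation can mislead. Proposition 5.3 is a version of their observation. Raw overlap is restrictive in high dimensions (D'Amour et al., 2021), which motivates representations with better overlap (Clivio et al., 2026). Aradillas Fernandez et al. (2026) analyze a learned representation by stacking it with a valid one, a static use of pairs.

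**Model-based offline RL** Uehara & Sun (2022) and Wang et al. (2024) analyze likelihood confidence sets, the latter with a horizon-free variance argument. Their coverage conditions are weaker than ours, and $\log|\mathcal M|$ appears in their leading terms. Voloshin et al. (2021) and Dann et al. (2026) study policy-aware model losses. Pitis et al. (2022) use factored models to generalize beyond the data support.

**Balancing estimators** Minimizing worst-case bias plus noise goes back to Donoho (1994). Under raw overlap, it makes regression complexity a lower-order cost in static problems (Athey et al., 2018; Hirshberg & Wager, 2021). In MDPs, Kallus & Uehara (2022) obtain root-$n$ rates by estimating the stationary ratio. The closest RL result is Q-MMR (Li & Jiang, 2026), a finite-horizon method with a computable error bound and a dimension-free leading term. Its coverage coefficient ranges over the whole span of a value class, whereas ours involves $m$ representations at a time.

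We borrow several techniques. Combining pairwise estimators by a min-max is due to Cai & Low (2004) and Juditsky & Nemirovski (2020). Theorem 4.2 uses an energy increment, as in weak regularity and correlation rounding (Frieze & Kannan, 1999; Raghavendra & Tan, 2012). Lemma 4.1 uses a potential in the style of the Bellman-function method (Nazarov et al., 2001). Our $1/N$ lower bound parallels that of Cai & Guo (2017), and Theorem 5.2 concerns the plug-in property of Bickel & Ritov (2003).

## 3 PRELIMINARIES

Let $\mathcal X=\mathcal S\times\mathcal A$ be the state-action space, $d_0$ a known initial distribution, and $H=1/(1-\gamma)$. All spaces are finite, and no bound depends on their sizes. At $x\in\mathcal X$, the environment draws an observed *outcome* $o\sim P^*(\cdot|x)$. Known maps then give the reward $r(x,o)\in[0,1]$ and the next state $F(x,o)$. The usual setting takes $o=(r,s')$. A residual model lets $o$ contain the change in state.

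**Models and representations** The outcome has $L\ge1$ conditionally independent components; $L=1$ is the unfactored case. A model is a kernel $P(o|x)=\prod_\ell P_\ell(o_\ell|x)$ in a finite class $\mathcal M=\prod_\ell\mathcal M_\ell$. We assume $P^*\in\mathcal M$.

Each $P_\ell$ depends on $x$ only through a designated representation, which need not be invertible. Let $\Phi_\ell$ be the set of representations used by $\mathcal M_\ell$, and let $\Phi=\prod_\ell\Phi_\ell$. We write $\phi_P\in\Phi$ for the representation of $P$, and $\phi^*=\phi_{P^*}$.

For a function $f(x,o)$, let $Pf(x)$ and $\mathrm{Var}_Pf(x)$ be its mean and variance under $P(\cdot|x)$. Fix a stationary target policy $\pi$. Its normalized values in model $P$ lie in $[0,1]$ and satisfy

$$y_P=(1-\gamma)r+\gamma V_P\circ F,\qquad Q_P=Py_P,\qquad V_P(s)=\mathbb E_{a\sim\pi(s)}Q_P(s,a),\qquad R_P=\mathbb E_{d_0}V_P .$$

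A subscript $*$ refers to $P^*$. The goal is to estimate $R^\pi=R_*$.

**Data and coverage** We observe $2n$ independent pairs $(x_i,o_i)$, with $x_i$ drawn from an unknown distribution $d^{\mathcal D}$. Let $d^\pi$ be the discounted stationary distribution of $\pi$ under $P^*$. We write $\mathbb E_{\mathcal D}$ and $\mathbb E_\pi$ for expectations under these two distributions. A tuple of representations partitions $\mathcal X$ into *cells*, the level sets of their joint value. The coverage coefficient of order $m$ is

$$C_m=\max_\ell\ \max_{\psi\in\Phi_\ell^m}\ \max_{B\text{ a cell of }\psi}\frac{d^\pi(B)}{d^{\mathcal D}(B)},\qquad 0/0=0 .$$

It is nondecreasing in $m$ and never exceeds the raw ratio $\max_x d^\pi(x)/d^{\mathcal D}(x)$.

The gap between the two can be large. Suppose the behavior policy chooses between two actions uniformly and the target always takes the first. Append the last $\lceil H\rceil$ actions to the state, and let the reward depend on them. The raw ratio becomes at least $2^{H}$, while $C_m$ is unchanged for representations that ignore this record.

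The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

## 4 BALANCING ENSEMBLES OF REPRESENTATIONS

### 4.1 SECOND-ORDER ERROR BOUND FOR MODEL-BASED EVALUATION

Let $h^2(p,q)=\sum_o(\sqrt{p(o)}-\sqrt{q(o)})^2$, and define the pointwise loss

$$\mathcal E_P(x)=\sum_\ell h^2\big(P_\ell(\cdot|x),P^*_\ell(\cdot|x)\big).$$

Let $y_\ell(x,o_\ell)$ be the average of $y_*(x,o)$ over the other components under $P^*$. We begin with a simulation lemma that isolates the linear part of the error. All proofs are in Appendix A.

**Lemma 4.1.** *We have $\sum_\ell\mathbb E_\pi\mathrm{Var}_*y_\ell\le1/H$. For every $P\in\mathcal M$,*

$$\Big|R_P-R^\pi-H\sum_\ell\mathbb E_\pi\big[(P_\ell-P^*_\ell)y_\ell\big]\Big|\le310\,H\,\mathbb E_\pi\mathcal E_P. \tag{1}$$

The remainder has one factor of $H$ and no logarithm. It involves only the true stationary distribution, so incorrect models need no coverage.

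The linear part is an expectation under $d^\pi$, which we must move onto the data. Call a function $g(x,o)=\sum_\ell g_\ell(x,o_\ell)$, with specified components, a *score*. Put $\|g\|^2=\mathbb E_{\mathcal D}\mathrm{Var}_*g$.

**Theorem 4.2.** *Suppose $C_m\le C$ for some $m\ge2$. There are a number $\kappa$ and scores $g^0$ and $g^{\phi\phi'}=g^{\phi'\phi}$, for $\phi,\phi'\in\Phi$, with the following properties. All components lie in $[0,HC]$, and $g_\ell^{\phi\phi'}$ depends on the pair only through $\{\phi_\ell,\phi'_\ell\}$. Whenever $\phi_P\in\{\phi,\phi'\}$,*

$$\big|R_P-\kappa-\mathbb E_{\mathcal D}[Pg^{\phi\phi'}]\big|\le310\,HC\,\mathbb E_{\mathcal D}\mathcal E_P, \tag{2}$$

$$\|g^0\|^2\le HC,\qquad\|g^{\phi\phi'}-g^0\|^2\le\frac{8HC}m+6H^2C^2\,\mathbb E_{\mathcal D}\mathcal E_P. \tag{3}$$

By (2), each pair of representations has a score that is nearly unbiased for every accurate model using either of them. By (3), all these scores lie close to one common score. Their shared noise is paid for once. Only their differences incur a union bound over $\Phi$.

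### 4.2 ESTIMATION WITH A COMPUTABLE CERTIFICATE

**Objective for policy evaluation** The scores of Theorem 4.2 depend on the unknown environment. We search for equally good ones using the data. Fix $\delta\in(0,1)$ and set

$$\beta_\ell=\log\frac{4L|\mathcal M_\ell|}\delta,\qquad\beta=\sum_\ell\beta_\ell,\qquad t_0=\log\frac8\delta,\qquad t_1=\log\frac{8|\Phi|}\delta .$$

On the first half of the data, let $\mathcal V_\ell$ contain the members of $\mathcal M_\ell$ whose log-likelihood is within $2\beta_\ell$ of the maximum. Put $\mathcal V=\prod_\ell\mathcal V_\ell$ and $\widehat\Phi=\{\phi_P:P\in\mathcal V\}$.

Index the second half by $1,\dots,n$, and let $\mathbb E_n$ average over its inputs $x_i$. Define the imbalance and the width of a score by

$$I_{\phi\phi'}(g)=\max_{P\in\mathcal V:\ \phi_P\in\{\phi,\phi'\}}\big|R_P-\mathbb E_n[Pg]\big|,\qquad W_t(g)=\max_{P\in\mathcal V}\sqrt{\frac{2t\,\mathbb E_n\mathrm{Var}_Pg}n}+\frac{t\,\mathrm{osc}(g)}n .$$

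Here $\mathrm{osc}(g)$ is the largest oscillation (maximum minus minimum) of any $g_\ell(x,\cdot)$. Solve the convex program

$$U=\min_{g^0,\ (g^{\phi\phi'}=g^{\phi'\phi})}\ \Big\{W_{t_0}(g^0)+\max_{\phi,\phi'\in\widehat\Phi}\big[I_{\phi\phi'}(g^{\phi\phi'})+W_{t_1}(g^{\phi\phi'}-g^0)\big]\Big\}. \tag{4}$$

The minimum is attained, because the objective is a finite-dimensional seminorm restricted to an affine subspace. Choose a minimizer without looking at the second-half outcomes, and return

$$\widehat R^\pi=\min_{\phi\in\widehat\Phi}\ \max_{\phi'\in\widehat\Phi}\ \frac1n\sum_{i=1}^ng^{\phi\phi'}(x_i,o_i). \tag{5}$$

The target policy enters through the values $R_P$, which are computed inside the candidate models.

**Theorem 4.3.** *In the setting of Section 3, $|\widehat R^\pi-R^\pi|\le U$ with probability at least $1-\delta$, with no assumption on coverage. If $C_m\le C$ for some $m\ge2$ and $N=n/(HC)$, then with probability at least $1-\delta$,*

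$$|\widehat R^\pi-R^\pi|\le U\lesssim\sqrt{\frac{\log(8/\delta)}N}+\sqrt{\frac{\log|\Phi|}{mN}}+\frac{\log|\mathcal M|+L\log(4L/\delta)}N. \tag{6}$$

If a model is wanted as output, take the member of $\mathcal V$ whose value is nearest to $\widehat R^\pi$. Its error is at most $2U$.

For example, consider a factored MDP with $L$ variables, each driven by the action and $K$ unknown parents through a table from a finite class. Then $\log|\Phi|\le LK\log L$, and $C_m$ involves only marginals on the action and at most $mK$ variables. If the parents are known, the middle term vanishes and the leading term has no explicit dependence on $L$.

**Objective for policy optimization** The certificate holds for uncovered policies too, so it can serve as a penalty.

**Corollary 4.4.** *Let $\Pi$ be a finite policy class. Run (4) and (5) for each policy at level $\delta/|\Pi|$, and let $\widehat\pi$ maximize $\widehat R^\pi-U^\pi$. Fix a comparator $\pi\in\Pi$ with $C_m\le C$ for some $m\ge2$. With probability at least $1-\delta$,*

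$$R^\pi-R^{\widehat\pi}\lesssim\sqrt{\frac{\log(8|\Pi|/\delta)}N}+\sqrt{\frac{\log|\Phi|}{mN}}+\frac{\log|\mathcal M|+L\log(4L|\Pi|/\delta)}N.$$

**Comparison with RepB-SDE** RepB-SDE seeks one representation in which the two distributions look alike. The proof of Theorem 4.2 goes the other way. It collects the representations that expose the *most* imbalance relevant to the value, until no further pair exposes much more, and then corrects that imbalance. The resulting bound has no unknown constant. Our guarantees concern (4); they do not apply to the RepB-SDE objective itself.

## 5 LOWER BOUNDS

Throughout this section, $L=1$, $\gamma\ge1/2$, $C\ge4$ and $N=n/(HC)$.

### 5.1 OPTIMALITY OF THE RATE

Fix integers $m\ge2$, $k\ge2$ and $1\le p\le k$. Let $\varepsilon^*$ be the infimum of the $\varepsilon$ with the following property. For every problem with $|\Phi|\le p$ and $|\mathcal M|\le k$, some estimator has error at most $\varepsilon$ with probability at least $3/4$, for all $(P^*,d^{\mathcal D})$ with $C_m\le C$.

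**Theorem 5.1.**

$$\varepsilon^*\asymp\min\Big\{1,\ \frac1{\sqrt N}+\sqrt{\frac{\log p}{mN}}+\frac{\log k}N\Big\}.$$

*The lower bound holds even if $d^{\mathcal D}$ is known and is the discounted stationary distribution of a known behavior policy.*

### 5.2 NECESSITY OF USING THE TARGET POLICY

**Theorem 5.2.** *For each $p\ge256$, there are a class with $|\Phi|=|\mathcal M|=p$ and a set of target policies, all with raw ratio at most $C$, such that the following holds. Each procedure below has error $\gtrsim\min\{1,\sqrt{\log p/N}\}$ with probability at least $1/4$, for some true model and target.*

*(a) Any procedure that selects at most $\sqrt p$ representations without seeing the target, and then reports the value of a mixture of models using them. The mixture weights may depend on the target, but not on $x$.*

*(b) If also $p\ge(24N)^2$, any procedure that fits an outcome kernel without seeing the target and reports its value. The kernel need not belong to $\mathcal M$.*

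Part (a) includes maximum likelihood and pessimism over an ensemble of at most $\sqrt p$ models. Part (b) includes model averaging and undersmoothing. On the same instances, Theorem 4.3 applies with every $m$ and gives error $\lesssim N^{-1/2}+\log p/N$ at constant confidence.

Finally, the condition $m\ge2$ cannot be removed.

**Proposition 5.3.** *For each $\vartheta\in(0,1]$, there is a problem with two models that produce the same data law, both satisfy $C_1\le1+\vartheta$, and have values differing by $\gamma\vartheta$.*

## 6 CONCLUSION AND FUTURE WORK

Accounting for distribution shift improves model-based evaluation even when the model class is correct. For finite unfactored classes, Theorem 5.1 gives the best worst-case error up to constants. It is governed by how many representations the data cover jointly.

Several restrictions remain. Program (4) enumerates models and pairs of representations, so the result is statistical and gives no efficient algorithm. We assume independent transitions and exact realizability. For $L>1$, we have not shown that the term $L\log L/N$ is necessary.

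## A PROOFS

We first record two standard facts.

**Theorem A.1** (Bernstein's inequality). *Let $Z_i$ be independent, with $|Z_i-\mathbb EZ_i|\le b$ and total variance $v$. With probability at least $1-2e^{-t}$, we have $|\sum_i(Z_i-\mathbb EZ_i)|\le\sqrt{2vt}+bt$.*

**Lemma A.2.** *If $f$ has oscillation at most $b$ and $h=h(p,q)$, then*

$$|(q-p)f|\le b\min\{1,h\},\qquad|(q-p)f|\le2h\sqrt{\mathrm{Var}_pf}+bh^2,\qquad\mathrm{Var}_qf\le2\mathrm{Var}_pf+2b^2h^2 .$$

*Proof.* Total variation is at most $\min\{1,h\}$, which gives the first bound. For the others, center $f$ under $p$, so that $|f|\le b$. The second follows from $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and Cauchy–Schwarz. The third follows from $q\le2p+2(\sqrt q-\sqrt p)^2$. $\square$

### A.1 PROOF OF LEMMA 4.1

For $f:\mathcal S\to\mathbb R$, the stationary distribution satisfies

$$\mathbb E_\pi f=(1-\gamma)\mathbb E_{d_0}f+\gamma\,\mathbb E_\pi P^*(f\circ F). \tag{7}$$

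**The variance bound.** This is the usual total-variance argument (Azar et al., 2013). By convexity, (7) and Jensen's inequality,

$$\mathbb E_\pi P^*y_*^2\le(1-\gamma)+\gamma\,\mathbb E_\pi P^*(V_*^2\circ F)\le(1-\gamma)+\mathbb E_\pi V_*^2\le(1-\gamma)+\mathbb E_\pi Q_*^2 .$$

Hence $\mathbb E_\pi\mathrm{Var}_*y_*\le1/H$. By independence, the centered $y_\ell$ are projections of $y_*$ onto mutually orthogonal subspaces. So $\sum_\ell\mathrm{Var}_*y_\ell\le\mathrm{Var}_*y_*$.

**Expansion over time.** Let $D=y_P-y_*\in[-1,1]$ and $e=(P-P^*)y_P$. Let $h(x)$ be the Hellinger distance between the full kernels at $x$. We have

$$Q_P-Q_*=e+P^*D,\qquad D=\gamma(V_P-V_*)\circ F.$$

Applying (7) to $V_P-V_*$ gives $R_P-R^\pi=H\,\mathbb E_\pi e$. Put $\tau^2=\mathrm{Var}_*D$. By Lemma A.2,

$$\big|R_P-R^\pi-H\,\mathbb E_\pi(P-P^*)y_*\big|=H\big|\mathbb E_\pi(P-P^*)D\big|\le H\,\mathbb E_\pi[2h\tau+2h^2]. \tag{8}$$

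To bound $\tau$, use the potential $\Psi(u,v)=(u-v)^2/(2-v^2)$ on $[0,1]^2$. It is convex, because $a^2/w$ is jointly convex and nonincreasing in $w>0$, and $2-v^2$ is concave. It is nonnegative and vanishes when $u=v$. By convexity and (7),

$$\mathbb E_\pi P^*\Psi(y_P,y_*)\le\gamma\,\mathbb E_\pi P^*[\Psi(V_P,V_*)\circ F]\le\mathbb E_\pi\Psi(V_P,V_*)\le\mathbb E_\pi\Psi(Q_P,Q_*). \tag{9}$$

We now bound both ends of (9) at a fixed $x$. Let bars denote means under $P^*(\cdot|x)$, and put

$$\sigma^2=\mathrm{Var}_*y_*,\quad w=2-y_*^2,\quad w_0=2-Q_*^2,\quad\rho^2=P^*\big(D-w\bar D/\bar w\big)^2,\quad G^2=\rho^2+\bar D^2\sigma^2 .$$

Then $w,w_0\in[1,2]$ and $\bar w=w_0-\sigma^2$. Expanding the square gives

$$P^*\Psi(y_P,y_*)=\frac{\bar D^2}{\bar w}+P^*\frac{(D-w\bar D/\bar w)^2}{w}\ge\frac{\bar D^2}{w_0}+\frac{G^2}4. \tag{10}$$

The standard deviation of $w$ is at most $2\sigma$, so $\tau\le\rho+2|\bar D|\sigma$. Hence $\tau\le\sqrt5\,G$ and $|\bar D|\sigma+\tau\le4G$. Lemma A.2 gives $|e|\le h$ and $|e|\le2h(\sigma+\tau)+h^2$. Since $|\bar D|\le1$,

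$$\Psi(Q_P,Q_*)=\frac{(\bar D+e)^2}{w_0}\le\frac{\bar D^2}{w_0}+16hG+3h^2. \tag{11}$$

Combining (9)–(11) gives $\mathbb E_\pi G^2\le64\,\mathbb E_\pi[hG]+12\,\mathbb E_\pi h^2$. By Cauchy–Schwarz, $\mathbb E_\pi G^2\le65^2\,\mathbb E_\pi h^2$. The right side of (8) is therefore at most $300H\,\mathbb E_\pi h^2$.

**Expansion over components.** Fix $x$. Write $\mathcal E=\mathcal E_P(x)=\sum_\ell h_\ell^2$ and $u_\ell=\sqrt{P^*_\ell}$. Decompose $\sqrt{P_\ell}=a_\ell u_\ell+b_\ell$ with $b_\ell\perp u_\ell$. In Euclidean norm,

$$a_\ell=1-h_\ell^2/2\in[0,1],\qquad\|b_\ell\|_2^2=1-a_\ell^2\le h_\ell^2.$$

Let $u=\bigotimes_\ell u_\ell$ and $v=\sqrt P-u$. Then $h^2=\|v\|_2^2=2(1-\prod_\ell a_\ell)\le\mathcal E$.

Let $B_\ell$ be $u$ with its $\ell$-th factor replaced by $b_\ell$. Expanding $\sqrt P=\bigotimes_\ell(a_\ell u_\ell+b_\ell)$ into orthogonal terms gives

$$\Big\|v-\sum_\ell B_\ell\Big\|_2^2\le\Big(1-\prod_\ell a_\ell\Big)^2+\sum_\ell\Big(1-\prod_{j\ne\ell}a_j\Big)^2h_\ell^2+\sum_{j<\ell}h_j^2h_\ell^2\le\frac{\mathcal E^2}4+\frac{\mathcal E^2}2+\frac{\mathcal E^2}2 .$$

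For the last sum, note that the terms with at least two $b$-factors have total squared norm equal to the probability of at least two successes in independent trials with probabilities $\|b_\ell\|_2^2$.

We have $(P-P^*)y_*=2\langle uy_*,v\rangle+\langle v^2,y_*\rangle$ and $\langle uy_*,B_\ell\rangle=\langle u_\ell y_\ell,b_\ell\rangle$. Therefore

$$\Big|(P-P^*)y_*-2\sum_\ell\langle u_\ell y_\ell,b_\ell\rangle\Big|\le5\mathcal E .$$

The same bound for one component reads $|(P_\ell-P_\ell^*)y_\ell-2\langle u_\ell y_\ell,b_\ell\rangle|\le5h_\ell^2$. So $(P-P^*)y_*$ and $\sum_\ell(P_\ell-P^*_\ell)y_\ell$ differ by at most $10\mathcal E$. Together with the previous step, this proves (1). $\square$

### A.2 PROOF OF THEOREM 4.2

Each summand of $\mathcal E_P$ is constant on the cells of a pair of representations. Since $C_2\le C$,

$$\mathbb E_\pi h^2(P_\ell,P_\ell^*)\le C\,\mathbb E_{\mathcal D}h^2(P_\ell,P_\ell^*). \tag{12}$$

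Fix $\ell$ and put $v_\ell=\mathbb E_\pi\mathrm{Var}_*y_\ell$. Let $\psi$ be a tuple of at most $m$ members of $\Phi_\ell$. For $x$ in a cell $B$ of $\psi$, define

$$g_\psi(x,o_\ell)=\frac H{d^{\mathcal D}(B)}\sum_{x'\in B}d^\pi(x')\,y_\ell(x',o_\ell)\ \in[0,HC].$$

Cells with no data mass have no target mass, and we set $g_\psi=0$ on them.

If $P_\ell$ is constant on the cells of $\psi$, then

$$\mathbb E_{\mathcal D}[P_\ell g_\psi]=H\,\mathbb E_\pi[P_\ell y_\ell],\qquad\mathbb E_{\mathcal D}\mathrm{Var}_{P_\ell}g_\psi\le H^2C\,\mathbb E_\pi\mathrm{Var}_{P_\ell}y_\ell. \tag{13}$$

The identity follows by summing over cells. For the inequality, observe that on $B$ the function $g_\psi$ is $Hd^\pi(B)/d^{\mathcal D}(B)$ times the $d^\pi$-average of $y_\ell$ over $B$, and use convexity of the variance.

Next, suppose that $\psi$ contains $\phi_\ell^*$ and that $\psi'$ extends $\psi$, with length at most $m$. On each cell of $\psi$ with positive mass, $g_\psi$ is the $d^{\mathcal D}$-average of $g_{\psi'}$, and $\mathrm{Var}_*$ is a fixed quadratic form. Hence

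$$\|g_{\psi'}-g_\psi\|^2=\|g_{\psi'}\|^2-\|g_\psi\|^2. \tag{14}$$

**Case $m\ge3$.** Let $J=\lfloor(m-1)/2\rfloor\ge m/4$. Start from $\psi_0=(\phi_\ell^*)$. Obtain $\psi_{j+1}$ from $\psi_j$ by appending the two representations that maximize $\|g_{\psi_{j+1}}\|^2$. The tuple $\psi_J$ has length at most $m$, so (13) gives $\|g_{\psi_J}\|^2\le H^2Cv_\ell$. Some step $j<J$ therefore increases the squared norm by at most $4H^2Cv_\ell/m$. For this $j$, set

$$g_\ell^0=g_{\psi_j},\qquad g_\ell^{\phi\phi'}=g_{(\psi_j,\phi_\ell,\phi'_\ell)}.$$

By (13), (14) and the greedy choice, every pair satisfies

$$\|g^0_\ell\|^2\le H^2Cv_\ell,\qquad\|g_\ell^{\phi\phi'}-g^0_\ell\|^2\le4H^2Cv_\ell/m.$$

**Case $m=2$.** Set $g^0_\ell=0$ and $g_\ell^{\phi\phi'}=g_{(\phi_\ell,\phi'_\ell)}$. Let $\phi_P\in\{\phi,\phi'\}$ and $\eta=\mathbb E_{\mathcal D}h^2(P_\ell,P^*_\ell)$. Use Lemma A.2, then (13), then Lemma A.2 with (12):

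$$\|g_\ell^{\phi\phi'}\|^2\le2H^2C\,\mathbb E_\pi\mathrm{Var}_{P_\ell}y_\ell+2H^2C^2\eta\le4H^2Cv_\ell+6H^2C^2\eta .$$

In both cases, summing over $\ell$ and using $\sum_\ell v_\ell\le1/H$ proves (3). For (2), take $\kappa=R^\pi-H\sum_\ell\mathbb E_\pi[P^*_\ell y_\ell]$ and combine (1), (12) and the identity in (13). $\square$

### A.3 PROOFS OF THEOREM 4.3 AND COROLLARY 4.4

**The confidence set.** Let $\Lambda(P_\ell)$ be the log-likelihood ratio of $P_\ell$ to $P_\ell^*$ on the first half. Then $\mathbb Ee^{\Lambda/2}=(1-\frac12\mathbb E_{\mathcal D}h^2(P_\ell,P_\ell^*))^n$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$,

$$\Lambda(P_\ell)\le2\beta_\ell-n\,\mathbb E_{\mathcal D}h^2(P_\ell,P_\ell^*)\quad\text{for all }\ell\text{ and }P_\ell.$$

Members of $\mathcal V_\ell$ have $\Lambda\ge-2\beta_\ell$. On this event, therefore,

$$P^*\in\mathcal V,\qquad\mathbb E_{\mathcal D}h^2(P_\ell,P^*_\ell)\le4\beta_\ell/n\quad\text{for all }P_\ell\in\mathcal V_\ell. \tag{15}$$

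Condition on a first half satisfying (15).

**Validity of the certificate.** Condition also on $x_1,\dots,x_n$. The minimizing scores are then fixed, and all outcome components are independent. Apply Theorem A.1 to $g^0$ with $t_0$, and to each $g^{\phi^*\phi}-g^0$ with $t_1$. With probability at least $1-\delta/2$, all their sample means are within the corresponding widths of their conditional means.

Write $Z_{\phi\phi'}$ for the sample mean in (5). Since $P^*$ appears in the maximum defining $I_{\phi^*\phi}$, we obtain $|Z_{\phi^*\phi}-R^\pi|\le U$ for every $\phi\in\widehat\Phi$. By symmetry of $Z$,

$$R^\pi-U\le\min_\phi Z_{\phi\phi^*}\le\widehat R^\pi\le\max_{\phi'}Z_{\phi^*\phi'}\le R^\pi+U .$$

**Size of the certificate.** Now let $g^0$ and $g^{\phi\phi'}$ denote the scores of Theorem 4.2, which do not depend on the sample. Let $f$ range over $g^0$ and the differences $g^{\phi\phi'}-g^0$. Each has $\mathrm{osc}(f)\le2HC$.

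For each $\ell$, consider the following functions of $x$, with $P_\ell\in\mathcal V_\ell$:

$$h^2(P_\ell,P^*_\ell),\qquad(P_\ell-P^*_\ell)g_\ell^{\phi\phi'},\qquad\mathrm{Var}_*f_\ell .$$

There are at most $4|\mathcal M_\ell|^3$ of them. The first lies in $[0,2]$ and the third in $[0,H^2C^2]$. The second is at most $HC\min\{1,h(P_\ell,P_\ell^*)\}$ in absolute value.

Apply Theorem A.1 to each with $t=3\beta_\ell$, and use (15). With probability at least $1-\delta/4$, simultaneously for all $\ell$,

$$\mathbb E_nh^2(P_\ell,P_\ell^*)\lesssim\frac{\beta_\ell}n,\qquad\big|(\mathbb E_n-\mathbb E_{\mathcal D})(P_\ell-P_\ell^*)g^{\phi\phi'}_\ell\big|\lesssim\frac{\beta_\ell}N,\qquad\mathbb E_n\mathrm{Var}_*f_\ell\lesssim\|f_\ell\|^2+\frac{H^2C^2\beta_\ell}n. \tag{16}$$

We evaluate (4) at $g^0$ and at the shifted scores

$$\tilde g^{\phi\phi'}=g^{\phi\phi'}+\kappa-(\mathbb E_n-\mathbb E_{\mathcal D})[P^*g^{\phi\phi'}].$$

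The constant is added to one component and changes no width. For $P\in\mathcal V$ with $\phi_P\in\{\phi,\phi'\}$,

$$R_P-\mathbb E_n[P\tilde g^{\phi\phi'}]=\big(R_P-\kappa-\mathbb E_{\mathcal D}[Pg^{\phi\phi'}]\big)-(\mathbb E_n-\mathbb E_{\mathcal D})\big[(P-P^*)g^{\phi\phi'}\big].$$

By (2), (15) and (16), both terms are $\lesssim\beta/N$ in absolute value. So every imbalance is $\lesssim\beta/N$.

Lemma A.2, applied componentwise, and (16) give $\mathbb E_n\mathrm{Var}_Pf\lesssim\|f\|^2+H^2C^2\beta/n$ for all $P\in\mathcal V$. Since $t_0\le t_1\le2\beta$,

$$W_t(f)\lesssim\sqrt{t\|f\|^2/n}+\beta/N\qquad\text{for }t\in\{t_0,t_1\}.$$

Every $\phi\in\widehat\Phi$ belongs to a model satisfying (15). Thus (3) gives $\|g^{\phi\phi'}-g^0\|^2\lesssim HC/m+H^2C^2\beta/n$. Altogether,

$$U\lesssim\sqrt{t_0/N}+\sqrt{t_1/(mN)}+\beta/N .$$

This implies (6), because $t_1=t_0+\log|\Phi|$. The failure probabilities sum to at most $\delta$.

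**The corollary.** By a union bound, all certificates are valid and the comparator's certificate satisfies (6) at level $\delta/|\Pi|$. Then

$$R^{\widehat\pi}\ge\widehat R^{\widehat\pi}-U^{\widehat\pi}\ge\widehat R^\pi-U^\pi\ge R^\pi-2U^\pi.\qquad\square$$

### A.4 PROOF OF THEOREM 5.1

The upper bound is Theorem 4.3 with $L=1$ and $\delta=1/4$, together with the trivial bound of one. For the lower bound we give one construction for each term.

**Common structure.** Outcomes are signs. There are two absorbing states, labeled $+1$ and $-1$. The reward is one in the first and zero everywhere else. Outcomes in the absorbing states are constant. Outside the initial states, all policies play one fixed action.

Let $\theta=4/C$. At an initial state, the behavior policy takes an *active* action with probability $\theta$. Otherwise it takes a dummy action, which leads to a uniformly random absorbing state. Targets always take active actions. The data follow the behavior policy's discounted stationary distribution. Active initial pairs therefore have mass $\alpha=\theta(1-\gamma)$, and $2n\alpha=8N$.

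Each construction has a null model and $q$ alternatives, all with the same $d^{\mathcal D}$. The null is obtained by setting $\epsilon=0$ below. Under alternative $j$, one sample has density $1+f_j$ with respect to the null, and the $f_j$ are centered and orthogonal under the null. Put

$$\lambda_q=\frac{\log(1+q/4)}{8N}.$$

Suppose $\mathbb E_0f_j^2\le\alpha\lambda_q$ for all $j$. For $2n$ samples, the $\chi^2$ divergence from the uniform mixture of alternatives to the null is

$$\frac1{q^2}\sum_j\big[(1+\mathbb E_0f_j^2)^{2n}-1\big]\le\frac{e^{8N\lambda_q}-1}q=\frac14 .$$

The total variation distance is then at most $1/4$. If every alternative changes the value by $\Delta$, Le Cam's argument (Tsybakov, 2009) shows that any estimator has error at least $\Delta/2$ with probability at least $3/8$ under some model.

**Construction A.** The initial state $u$ is uniform on $\{\pm1\}^q$, and the active action $a$ is a uniform sign. The outcome names the absorbing state, with

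$$P_j(o|u,a)=\tfrac12(1+\epsilon\,au_jo).$$

The outcome is uniform under the behavior policy, so $d^{\mathcal D}$ does not depend on $j$. Here $f_j=\epsilon au_jo$ on active pairs and zero elsewhere, so $\mathbb E_0f_j^2=\alpha\epsilon^2$.

Let $\pi_j$ play $a=u_j$. Its value is $\gamma(1+\epsilon)/2$ under $P_j$, and $\gamma/2$ under every other model. Its raw ratio is at most $2/\theta\le C$ on initial pairs and at most $2$ on absorbing states.

Take $q=1$, the identity representation and $\epsilon^2=\min\{1,\lambda_1\}$. This gives $\varepsilon^*\gtrsim\min\{1,N^{-1/2}\}$.

**Construction B.** Take $q=k-1$, the identity representation, and $u,a$ as above. An active pair leads to an intermediate state $(u,b)$, and then to the absorbing state $o$, with

$$P_j(b|u,a)=\tfrac12(1+\epsilon\,au_jb),\qquad P_j(o|u,b)=\tfrac12(1+\epsilon\,bu_jo).$$

Under the behavior policy, $(u,b)$ is uniform and $o$ is uniform, so $d^{\mathcal D}$ does not depend on $j$. We have $\mathbb E_0f_j^2=\alpha(1+\gamma)\epsilon^2\le2\alpha\epsilon^2$.

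The target plays $a=1$. Its raw ratio is at most $2/\theta$ before absorption. Each absorbing state has data mass at least $\gamma^2/2$ and target mass at most $\gamma^2$. Under $P_j$, the target's final outcome has mean $\epsilon^2$, so $\Delta=\gamma^2\epsilon^2/2$.

Taking $\epsilon^2=\min\{1,\lambda_q/2\}$ gives $\varepsilon^*\gtrsim\min\{1,\log k/N\}$.

**Construction C.** Assume $p\ge2$, since otherwise the middle term is zero, and take $q=p-1$. There is one initial state. Active actions are vectors $a\in\{0,1\}^q$, which the behavior policy draws with independent Bernoulli$(1/m)$ coordinates. The outcome names the absorbing state, with

$$P_j(o|a)=\tfrac12\big(1+\epsilon(a_j-1/m)o\big).$$

Again $d^{\mathcal D}$ does not depend on $j$, the $f_j$ are orthogonal, and $\mathbb E_0f_j^2\le\alpha\epsilon^2/m$. The representation $\phi_j$ merges active pairs with equal $a_j$ and is the identity elsewhere. The null model uses $\phi_1$.

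The target plays $a=0$. For any $m$ representations, the cell of this action has target mass $1-\gamma$ and data mass at least $\alpha(1-1/m)^m\ge\alpha/4$. The absorbing states have ratio at most $2$. Hence $C_m\le C$, and $\Delta=\gamma\epsilon/(2m)$.

If $m\lambda_q\le1$, take $\epsilon^2=m\lambda_q$. Then $\Delta\asymp\sqrt{\log p/(mN)}$. If $m\lambda_q>1$, then $\sqrt{\lambda_q/m}\le\lambda_q\lesssim\log k/N$, so Construction B already covers this term.

The largest of the three lower bounds is within a constant of the claimed rate. $\square$

### A.5 PROOFS OF THEOREM 5.2 AND PROPOSITION 5.3

**Theorem 5.2.** Use Construction A with $q=p$, $\mathcal M=\{P_1,\dots,P_p\}$ and $\epsilon^2=\min\{1,\log p/(32N)\}$. Let $\phi_j$ merge active pairs with equal $au_j$ and be the identity elsewhere. The targets are $\pi_j$ and $\pi_{-j}$, where $\pi_{-j}$ plays $-u_j$.

Let $S\subseteq\{1,\dots,p\}$ be any set of size at most $\sqrt p$ chosen from the data and independent randomness. Let $\Gamma_j$ be the likelihood ratio of the whole sample under $P_j$ to the null. Then $\mathbb E_0\Gamma_j^2\le e^{8N\epsilon^2}\le p^{1/4}$. By Cauchy–Schwarz,

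$$\frac1p\sum_j\Pr\nolimits_j(j\in S)=\frac1p\sum_j\mathbb E_0[\Gamma_j\mathbf 1_{j\in S}]\le\sqrt{p^{1/4}\cdot p^{-1/2}}=p^{-1/8}\le\frac12. \tag{17}$$

For (a), let $S$ index the selected representations. If $j\notin S$, every permitted mixture gives $\pi_j$ the value $\gamma/2$. Under $P_j$, this is an error of $\gamma\epsilon/2$. By (17), for some $j$ it occurs with probability at least $1/2$.

For (b), let $\hat b(u,a)\in[-1,1]$ be the mean outcome under the fitted kernel, and put $c(u)=(\hat b(u,1)-\hat b(u,-1))/2$. The fitted values of $\pi_j$ and $\pi_{-j}$ differ by $\gamma\,\mathbb E_u[u_jc(u)]$. Their true values under $P_j$ differ by $\gamma\epsilon$.

Let $S=\{j:\mathbb E_u[u_jc(u)]\ge\epsilon/2\}$. Bessel's inequality gives $|S|\le4/\epsilon^2$, which is at most $\sqrt p$ by the assumptions on $p$. If $j\notin S$, one of the two fitted values has error at least $\gamma\epsilon/4$. By (17), for some $j$ and one of its two targets, this occurs with probability at least $1/4$. $\square$

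**Proposition 5.3.** Use one initial state with actions $+1$, $-1$ and $0$, and the same two absorbing states. Actions $\pm1$ lead surely to the corresponding absorbing state, and the behavior policy chooses between them uniformly. The target plays $0$ with probability $\vartheta$ and otherwise follows the behavior policy.

In model $P_\pm$, action $0$ behaves like action $\pm1$. The representation $\phi_\pm$ merges those two initial pairs and is the identity elsewhere. Action $0$ never occurs in the data, so the two data laws coincide. Under either model, every cell of either representation has ratio at most $1+\vartheta$. The two values are $\gamma(1\pm\vartheta)/2$. $\square$
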